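# The Dimension-Free Price of Removal-Robust Explanations for Accurate Linear Classifiers with a Known Helpful Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation should stay valid when other people withdraw their training data. Krishna, Ma and Lakkaraju (2023) bounded the additional cost of surviving $k$ deletions among $n$ records by $O(k/n)$. Their constant depends on the regularization, and their bound does not require the model to be accurate. We determine the dimension-free cost when accuracy is required and no margin is assumed.

Consider linear classifiers in which one feature is known to help and the other weights have bounded norm relative to it. Let $\eta=k/n$, let $\nu$ bound the best achievable error, and let $\alpha\ge 60\max\{\eta,\nu\}$ be a target error below a small absolute constant. In the worst case over dimensions, distributions and users, and given enough samples, the optimal additional Euclidean cost is
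$$\Theta\big(\sqrt{\nu/\alpha}+(\eta/\alpha)^{1/4}\big).$$
The upper bound uses exact retraining and an inefficient learner. Up to logarithms, it extends to ensembles of norm-bounded ReLU networks of fixed depth, added to the helpful feature. The lower bound covers randomized training and approximate unlearning of linear models. It uses dimension doubly exponential in $\alpha/\eta$, although for a suitable convex set of weights the fourth root already appears in dimension $O(\alpha/\eta)$.

Without the norm bound, the worst-case additional cost is a positive constant at every deletion rate. Even with the norm bound and separable data, the same holds for polynomial-time linear learners unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

## 1 Introduction

Data protection law gives individuals two claims on a predictive model. A rejected applicant may ask what to change in order to be accepted, and anyone may ask that the model forget their record. The first request is usually answered by a counterfactual explanation (Wachter et al., 2018; Ustun et al., 2019). The second is answered by retraining or machine unlearning (Ginart et al., 2019; Guo et al., 2020).

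These answers interfere. Pawelczyk et al. (2023) found that a few deletions can invalidate most explanations already issued. Krishna et al. (2023) therefore introduced explanations that survive every removal of $k$ records. For regularized logistic regression, they showed that such explanations cost only $O(k/n)$ more than ordinary ones.

This leaves open whether the two rights are compatible with a *useful* model. A model that ignores its data satisfies both at no cost. Regularization likewise buys stability by fitting the data less closely, and the constant in the $O(k/n)$ bound grows as the regularization weakens. The corresponding nonlinear result needs a uniformly invertible Hessian, which neural networks generally lack.

In this work, we fix the required accuracy and optimize over training and unlearning procedures. We seek guarantees that depend on neither the dimension nor the margin, so that they remain meaningful when a constant fraction of the data is deleted. Our results concern Euclidean cost and the worst-off user.

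- **A sharp rate.** For linear scores $t+\langle w,z\rangle$ with $\|w\|\le R$ and $R\geq1$ fixed, the optimal dimension-free additional cost has order $\sqrt{\nu/\alpha}+(\eta/\alpha)^{1/4}$, in the parameter range given in the abstract (Theorems 4.1 and 4.2). The first term is a floor caused by noise, and it persists however rare deletions are.
- **Nonlinear models.** The upper bound needs only two Rademacher complexities and a known helpful feature. It applies to ensembles of norm-bounded ReLU networks, with no curvature assumption (Theorem 4.5 and Corollary 4.6).
- **Two obstructions.** For linear classifiers without a norm bound, no dimension-free guarantee vanishes with the deletion rate (Corollary 4.3). With the norm bound, no polynomial-time linear learner attains a vanishing guarantee unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Theorem 4.7). Both statements hold for separable data and small target error.

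## 2 Related Work

The closest work is Krishna et al. (2023), from which we take the notion of a removal-robust explanation and its additional cost. Other methods protect explanations against bounded parameter shifts (Upadhyay et al., 2021), random model changes (Hamman et al., 2023), or sets of nearly optimal models (Turbal et al., 2026). Kostrzewa and Zięba (2026) show empirically that robustness to one kind of change need not transfer to another. These works take the training procedure or the set of model changes as given. We are not aware of earlier matching bounds on the additional cost over all accurate linear learners.

Strongly convex regularization is the classical source of stability (Bousquet and Elisseeff, 2002). Distribution-free results for classification concern stable predictions (Dagan and Feldman, 2020) and targeted poisoning. For VC dimension $d$ and poisoning rate $\eta$, the optimal error is $\Theta(d\eta)$ in the realizable case (Hanneke et al., 2022), and the optimal agnostic excess error is $\tilde\Theta(\sqrt{d\eta})$ (Chornomaz et al., 2025). These bounds become trivial once $\eta$ exceeds about $1/d$. We measure how far a user must move, which allows $\eta$ to be independent of $d$.

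Our proofs borrow several ideas. The regularizer follows the renorming of Banach spaces through trees and martingales (Enflo, 1972; Pisier, 1975), and the rounding step is Maurey's sampling argument (Pisier, 1981). The lower bound uses the mod-2 graph covers of Arzhantseva et al. (2012), the kernel of Haagerup (1979), and the spectral bound for trees (Kesten, 1959). It is a quantitative relative of the failure of property A for graphs of large girth (Willett, 2011). The hardness proof uses the tournament argument of Ko (1983).

## 3 Our Framework AnchorRound

We first define the problem, then describe the learner and discuss its use.

### 3.1 Problem Definition

Features are vectors $x=(t,z)$ in $\mathcal X=\mathbb R\times\{z\in\mathbb R^{d-1}:\|z\|\le1\}$, and labels are $y\in\{-1,1\}$. Unmarked norms are Euclidean, and $e_1$ is the direction of $t$. A model $f$ accepts $x$ when $f(x)\ge0$. Its misclassification probability under a distribution $P$ is $\operatorname{err}_P(f)$.

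Let $G$ be a uniformly bounded class of functions on $\mathcal X$ that are nondecreasing in $t$. Each $g\in G$ defines the model $f_g(x)=t+g(x)$. Thus $t$ is a feature, such as income, that is known to help. Write $\operatorname{opt}_P(G)=\inf_{g\in G}\operatorname{err}_P(f_g)$. The linear case is
$$G_R=\{(t,z)\mapsto\langle w,z\rangle:\|w\|\le R\},\qquad R\ge1 .$$

**Definition 3.1 (Forgetting Learner).** Fix $1\le k\le n$. A learner maps a dataset $D$ of $n$ records and a random seed to a deployed model $f_\emptyset$ and an updated model $f_K$ for each nonempty set $K$ of at most $k$ positions. It *forgets* if the law of each updated model is within total variation distance $1/20$ of a law determined by the retained sequence $D\setminus K$. It is *linear* if all its models have the form $\langle\theta,x\rangle$ with $\theta\ne0$.

This includes exact retraining and $(\varepsilon,\delta)$-certified unlearning with $e^\varepsilon-1+\delta\le1/20$. The update may use the whole original dataset and seed.

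**Definition 3.2 (Additional Cost).** For a user $x_0$, let $\operatorname{cost}(x_0)$ be the distance to $\{x\in\mathcal X:f_\emptyset(x)\ge0\}$. Let $\operatorname{cost}_k(x_0)$ be the distance to
$$\{x\in\mathcal X:f_K(x)\ge0\ \text{ for all }|K|\le k\}.$$
The *additional cost* $\operatorname{AC}$ is the supremum of $\operatorname{cost}_k(x_0)-\operatorname{cost}(x_0)$ over rejected $x_0\in\mathcal X$.

**Definition 3.3 (Good Learner).** A learner is *$(\alpha,\Delta)$-good* on $P$ if, for $D\sim P^n$,
$$\mathbb E\operatorname{err}_P(f_\emptyset)\le\alpha\qquad\text{and}\qquad\mathbb E\operatorname{AC}\le\Delta .$$

We make the usual measurability assumptions. The letters $c$ and $C$ denote positive absolute constants.

### 3.2 Stabilizing the Retrained Models

Fix an integer $m\ge1$. With independent uniform signs $\epsilon_j$, define
$$\mathfrak R^{\rm seq}_m(G)=\sup\ \mathbb E\sup_{g\in G}\frac1m\sum_{j=1}^m\epsilon_jg(x_j),\qquad
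\mathfrak R^{\rm dual}_m(G)=\sup_{g_1,\dots,g_m\in G}\mathbb E\Big\|\frac1m\sum_{j=1}^m\epsilon_jg_j\Big\|_\infty .$$
The first supremum ranges over rules that choose $x_j$ from $\epsilon_1,\dots,\epsilon_{j-1}$. Let $\rho>0$ bound both quantities.

**Convexifying the Mistakes.** Let $\operatorname{mis}_D(g)$ count the mistakes of $f_g$ on $D$, and let $\operatorname{opt}_D=\min_{g\in G}\operatorname{mis}_D(g)$. On the set $\operatorname{conv}G$ of finite convex combinations, define the convex function
$$L_D(g)=\inf\Big\{\sum_i\pi_i\operatorname{mis}_D(g_i):\ g=\sum_i\pi_ig_i,\ g_i\in G,\ \pi\text{ a probability vector}\Big\}.$$

**Choosing an Anchor.** A *splitting tree* is a finite rooted binary tree labeled by members of $\operatorname{conv}G$. Each internal node is the midpoint of its two children, and the children are more than $4\rho$ apart in $\|\cdot\|_\infty$. The *height* of the tree is the expected length of a walk that moves from the root to a uniformly random child until it reaches a leaf. Let $\Psi(g)$ be the supremum of the heights of trees rooted at $g$. Lemma A.1 shows that $0\le\Psi\le2m$.

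The *anchor* $c_D$ is a fixed choice of a point whose value of
$$Q_D=L_D-k\Psi$$
is within $k/4$ of the infimum over $\operatorname{conv}G$.

**Rounding.** Without a margin, the anchor itself may make many mistakes. We therefore write it as a mixture of functions with few mistakes on average, and output an average $A(D)$ of $m$ functions from that mixture. Lemma A.3 specifies the choice. The deployed model is $f_{A(D)}$, and the updated model is $f_{A(D\setminus K)}$.

### 3.3 Practical Considerations

**Producing Explanations.** Any method may be used to find an accepted point. Adding $16\rho$ to its first coordinate makes it removal-robust. No other feature changes, so immutable features are respected.

**A Special Case: Linear Models.** For $G_R$, the output is again in $G_R$. One may also replace $\Psi$ by $(R^2-\|w\|^2)/(4\rho^2)$ with $\rho=R/\sqrt m$, since this function satisfies both conclusions of Lemma A.1. The anchor then minimizes the convex envelope of the number of mistakes plus a ridge penalty.

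**Computation Costs.** We do not claim that AnchorRound is efficient, and Theorem 4.7 gives evidence that no learner with its guarantees can be. We have not optimized constants.

## 4 Theoretical Analysis of Validity and Cost

We treat linear models first, then nonlinear models, and finally efficient learners. Complete proofs are in the appendices.

### 4.1 Analysis on Linear Models

**Theorem 4.1 (Upper Bound).** *Let $\eta=k/n$, let $\max\{\eta,\nu\}\le\alpha/60$ with $\alpha\le1$, and suppose $n/\log n\ge Cd/\alpha$. With a suitable $m$, AnchorRound on $G_R$ is a deterministic linear learner that retrains exactly and satisfies, on every dataset,*
$$\operatorname{AC}\le96R\big(\sqrt{\nu/\alpha}+(\eta/\alpha)^{1/4}\big).$$
*If $\operatorname{opt}_P(G_R)\le\nu$, then $\mathbb E\max_{|K|\le k}\operatorname{err}_P(f_K)\le\alpha$.*

For separable data, the sample size is the ordinary one up to a logarithm. The next theorem shows that both terms of the cost are necessary. Its learner may output any linear model, and its updated models need not be accurate.

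**Theorem 4.2 (Lower Bound).** *There is an absolute constant $\alpha_0>0$ with the following property. Let $R\ge1$, $0<\eta\le\alpha\le\alpha_0$ and $0\le\nu\le\alpha$. There is $d_0=2^{2^{O(\alpha/\eta)}}$, depending only on $\alpha/\eta$, such that the following holds for all $d\ge d_0$, all $n$, and all $k\ge\eta n$. If a forgetting linear learner is $(\alpha,\Delta)$-good on every $P$ with $\operatorname{opt}_P(G_R)\le\nu$, then*
$$\Delta\ge c\min\big\{1,\ R\sqrt{\nu/\alpha}+(R^2\eta/\alpha)^{1/4}\big\}.$$

*Proof Sketch.* Take $R=1$. We index distributions by the vertices of a graph of large girth. Samples from adjacent distributions can usually be made equal by $k$ deletions, so the learner must output nearby models on them. The target models, however, move by about $s$ along each edge.

An accurate model must be close to a linear combination of the targets in a subtree with $O(\alpha/\eta)$ vertices. Informally, cancelling the motion requires reaching depth $s^{-2}$. It also requires about $s^{-2}$ branches, because adjacent vertices cannot choose their branches consistently. Hence the motion survives when $\alpha/\eta\ll s^{-4}$. Noise further limits the combination to $O(\alpha/\nu)$ targets, which gives the other term. ∎

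For fixed $R$, the two theorems match up to constants. They are consistent with the $O(k/n)$ bound of Krishna et al. (2023), but show that its constant cannot be uniform once accuracy is required. Taking $R=\sqrt{\alpha/\eta}$ and $\nu=0$ in Theorem 4.2 gives an impossibility result.

**Corollary 4.3 (No Norm Bound).** *Let $0<\eta\le\alpha\le\alpha_0$, $d\ge d_0$ and $k\ge\eta n$. A forgetting linear learner that is $(\alpha,\Delta)$-good on all linearly separable distributions has $\Delta\ge c$.*

The fourth root also occurs in moderate dimension when the weights are constrained.

**Theorem 4.4 (Moderate Dimension).** *Let $0<\eta\le\alpha\le\alpha_0$. For some $d=O(\alpha/\eta)$ there is a convex class $G\subseteq G_1$ with the following property. Suppose a forgetting linear learner with $k\ge\eta n$ always deploys a model $f_g$ with $g\in G$, and is $(\alpha,\Delta)$-good whenever $\operatorname{opt}_P(G)=0$. Then $\Delta\ge c(\eta/\alpha)^{1/4}$.*

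The proof of Theorem 4.1 applies unchanged to convex subclasses of $G_1$, so this bound is also tight.

**Remark.** The lower bounds use examples and users in the unit ball, and deletions of exactly $k$ records. The user who pays the additional cost is chosen adversarially and need not be typical of $P$. The guarantees of Krishna et al. (2023) also quantify over every user.

### 4.2 Analysis on Nonlinear Models

**Theorem 4.5 (General Classes).** *Let $G$, $m$ and $\rho$ be as in Section 3. For every dataset $D$ and every $|K|\le k$,*
$$\|A(D)-A(D\setminus K)\|_\infty\le16\rho,\qquad \operatorname{mis}_D(A(D))\le3m(\operatorname{opt}_D+3mk).$$
*If the deployed model accepts $x$, every updated model accepts $x+16\rho e_1$. In particular, $\operatorname{AC}\le16\rho$.*

*If the classifiers given by averages of $m$ members of $G$ have VC dimension at most $v$, where $v\ge1$, then for $n\ge2$ and $\eta=k/n$,*
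$$\mathbb E\max_{|K|\le k}\operatorname{err}_P(f_K)\le6m\operatorname{opt}_P(G)+20m^2\eta+\frac{Cv\log n}{n}.\tag{1}$$

To apply this to networks, let $\sigma$ be the ReLU, put $\mathcal N_1=G_R$, and define
$$\mathcal N_{\ell+1}=\Big\{\sum_jc_j\,\sigma\circ g_j:\ g_j\in\mathcal N_\ell,\ \sum_j|c_j|\le R\Big\}.$$

**Corollary 4.6 (ReLU Networks).** *Let $G\subseteq\mathcal N_\ell$ consist of networks with a fixed architecture and $p\ge2$ weights. Let $\eta,\nu,\alpha$ be as in Theorem 4.1. For a suitable ensemble size $m\le\sqrt{\alpha/\eta}$, AnchorRound satisfies*
$$\operatorname{AC}\le\big(CR\log^{3/2}(\alpha/\eta)\big)^\ell\big(\sqrt{\nu/\alpha}+(\eta/\alpha)^{1/4}\big).$$
*If $\operatorname{opt}_P(G)\le\nu$ and $n/\log n\ge Cmp\ell\log(mp)/\alpha$, then $\mathbb E\max_{|K|\le k}\operatorname{err}_P(f_K)\le\alpha$.*

The additional cost depends on neither the input dimension nor the width.

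### 4.3 Analysis on Efficient Learners

**Theorem 4.7 (Hardness).** *Fix $\eta\in(0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no forgetting linear learner does all of the following for every dimension $d$ and bit length $b$:*

1. *It uses $n=\operatorname{poly}(d,b)$ examples and allows $k\ge\eta n$ deletions.*
2. *It computes its deployed model in time $\operatorname{poly}(d,b)$.*
3. *It is $(10^{-3},10^{-3})$-good on every distribution of $b$-bit rational examples with $\operatorname{opt}_P(G_1)=0$.*

For a small enough constant $\eta$, Theorem 4.1 achieves the first and third properties. On separable data, accurate linear classifiers can also be trained and retrained efficiently by linear programming. The computational difficulty therefore comes from requiring inexpensive explanations to survive the retraining.

## 5 Conclusions

For norm-bounded linear models with a known helpful feature, accuracy, forgetting and durable explanations can coexist at a constant deletion rate in any dimension. We determined the optimal worst-case additional cost for small target errors, and extended the upper bound to network ensembles. A vanishing dimension-free cost requires some restriction such as the norm bound, and under a standard assumption it also requires superpolynomial training time. The exact rate for $G_R$ in polynomial dimension, and the rate for a typical user, remain open.

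## A Proofs of the Upper Bounds

### A.1 Lemmas

**Lemma A.1.** *We have $0\le\Psi\le2m$. If $\|g-g'\|_\infty>4\rho$, then*
$$\Psi\Big(\frac{g+g'}2\Big)\ge1+\frac{\Psi(g)+\Psi(g')}2 .$$

*Proof.* A single node has height zero. Joining two trees under a new root gives the displayed inequality.

For the upper bound, fix a splitting tree. Let $g_0,g_1,\dots$ be the labels along the walk, held constant after it reaches a leaf at time $T$. Write $g_j-g_{j-1}=\epsilon_jh_j$, where $h_j$ is determined by the earlier signs. At each internal node, choose $x_j$ and order the children so that $h_j(x_j)>2\rho$. After time $T$ we have $h_j=0$, and $x_j$ is arbitrary.

The labels form a martingale, so
$$\mathbb E[\epsilon_jg_m(x_j)]=\mathbb E\,h_j(x_j)\ge2\rho\Pr(T\ge m)\qquad(j\le m).$$
Since $g_m\in\operatorname{conv}G$, the average of the left side over $j$ is at most $\mathfrak R_m^{\rm seq}(G)\le\rho$. Thus $\Pr(T\ge m)\le1/2$. Subtrees of splitting trees are splitting trees, so $\Pr(T\ge im)\le2^{-i}$ for all $i\ge0$. Hence $\mathbb ET\le2m$. ∎

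**Lemma A.2.** *We have $L_D(c_D)<\operatorname{opt}_D+3mk$. If $D'=D\setminus K$ with $|K|\le k$, then $\|c_D-c_{D'}\|_\infty\le4\rho$.*

*Proof.* Since $\Psi\ge0$, we have $\inf Q_D\le\operatorname{opt}_D$. Therefore $L_D(c_D)\le\operatorname{opt}_D+k/4+2mk$.

Next, $L_{D'}\le L_D\le L_{D'}+k$, which gives $Q_D(c_{D'})\le\inf Q_D+5k/4$. Suppose the anchors are more than $4\rho$ apart. Convexity of $L_D$ and Lemma A.1 give
$$Q_D\Big(\frac{c_D+c_{D'}}2\Big)\le\inf Q_D+\frac{k/4+5k/4}2-k<\inf Q_D,$$
a contradiction. ∎

**Lemma A.3.** *There is an average $A(D)$ of $m$ members of $G$ with $\|A(D)-c_D\|_\infty\le6\rho$ and $\operatorname{mis}_D(A(D))\le3m(\operatorname{opt}_D+3mk)$.*

*Proof.* By Lemma A.2, $c_D$ is the mean of a finitely supported distribution on $G$ whose expected number of mistakes is at most $\operatorname{opt}_D+3mk$. Let $\bar g$ average $m$ independent draws from it. Symmetrization gives $\mathbb E\|\bar g-c_D\|_\infty\le2\mathfrak R_m^{\rm dual}(G)\le2\rho$.

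If all the draws classify a record correctly, so does their average. Hence $\mathbb E\operatorname{mis}_D(\bar g)\le m(\operatorname{opt}_D+3mk)$. By Markov's inequality, each of the two required bounds fails with probability at most $1/3$. Fix an outcome that satisfies both. ∎

### A.2 Proof of Theorem 4.5

Lemmas A.2 and A.3 give the mistake bound and the distance bound $6\rho+4\rho+6\rho$. Monotonicity in $t$ then gives
$$f_K(x+16\rho e_1)\ge f_K(x)+16\rho\ge f_\emptyset(x).$$

Since $\operatorname{opt}_{D\setminus K}\le\operatorname{opt}_D$, every $f_K$ makes at most $k+3m(\operatorname{opt}_D+3mk)$ mistakes on the full dataset. We now use the relative VC inequality (Boucheron et al., 2005, Section 5.1). With probability at least $1-1/n$, every classifier in a class of VC dimension at most $v$ has error at most twice its training error plus $Cv\log n/n$. Taking expectations and using $\mathbb E\operatorname{opt}_D\le n\operatorname{opt}_P(G)$ proves (1). ∎

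### A.3 Proofs of Theorem 4.1 and Corollary 4.6

In both cases take
$$m=\Big\lfloor\min\Big\{\frac{\alpha}{18\nu},\sqrt{\frac{\alpha}{60\eta}}\Big\}\Big\rfloor\ge1,$$
where $\alpha/0=\infty$. The first two terms of (1) are each at most $\alpha/3$, and
$$m^{-1/2}\le6\big(\sqrt{\nu/\alpha}+(\eta/\alpha)^{1/4}\big).$$

For $G_R$, orthogonality of martingale differences and the Cauchy–Schwarz inequality bound both complexities by $R/\sqrt m$. Also $v\le d$. This proves Theorem 4.1.

For networks, homogeneity lets us take $R=1$ and multiply the complexities by $R^\ell$. The class $\mathcal N_{\ell+1}$ is then the absolutely convex hull of $\sigma\circ\mathcal N_\ell$, and all values lie in $[-1,1]$.

The expectation defining the dual complexity is convex in each $g_j$. It therefore suffices to consider $g_j\in\pm\sigma\circ\mathcal N_\ell$, and the signs are absorbed by the $\epsilon_j$. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) removes $\sigma$ at the cost of a factor $2$. Thus $\mathfrak R_m^{\rm dual}(\mathcal N_\ell)\le2^{\ell-1}/\sqrt m$.

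For the sequential complexity we use Corollary 5 of Rakhlin et al. (2015). If $F$ is $[-1,1]$-valued and $\mathfrak R^{\rm seq}_m(F)\ge1/m$, composition with a 1-Lipschitz function multiplies its complexity by at most $C\log^{3/2}(em)$. Our classes contain zero. Adding the constants $\pm1$ therefore ensures the side condition while increasing the complexity by at most $1/\sqrt m$, and taking an absolutely convex hull costs at most a factor $2$. Hence
$$\mathfrak R^{\rm seq}_m(\mathcal N_\ell)\le(C\log^{3/2}(em))^\ell/\sqrt m .$$

Finally, an ensemble is a ReLU network with $O(mp)$ weights and $O(\ell)$ layers. Its VC dimension is $O(mp\ell\log(mp))$ by Bartlett et al. (2019). Theorem 4.5 now gives the corollary. ∎

## B Proofs of the Lower Bounds

### B.1 Lemmas

We use two facts about angles. The quantity $\sin\angle(\theta,\theta')$ is the operator norm of the difference between the projections onto the two lines, so it satisfies the triangle inequality. Also, for $\theta=(1,w)$ and $\theta'=(1,w')$,
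$$\|w-w'\|\le\|\theta\wedge\theta'\|=\|\theta\|\,\|\theta'\|\sin\angle(\theta,\theta').\tag{2}$$

**Lemma B.1 (Coupling).** *Let a forgetting linear learner with $k\ge\eta n$ be $(\alpha,\Delta)$-good on distributions $P$ and $P'$ at total variation distance at most $\eta/20$. Its deployed parameters $\theta$ and $\theta'$ under these distributions can be coupled so that, with probability at least $13/20$,*
$$\operatorname{err}_P(\theta)\le20\alpha,\qquad\operatorname{err}_{P'}(\theta')\le20\alpha,\qquad\sin\angle(\theta,\theta')\le40\Delta .$$

*Proof.* We first show that $\operatorname{AC}\ge\sin\angle(\theta,\theta_K)$ for every updated parameter $\theta_K$. If the sine is positive, there is a unit vector $x\perp\theta$ whose distance to the acceptance halfspace of $\theta_K$ equals that sine. The deployed model accepts $x$, and $x$ is a limit of rejected points in the unit ball. Their ordinary costs tend to zero, which proves the claim.

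Couple $D\sim P^n$ and $D'\sim P'^n$ maximally in each coordinate. By Markov's inequality, they differ in more than $k$ positions with probability at most $1/20$. Otherwise, choose a set $K$ of $k$ positions containing all differences. Given the two datasets, the laws of $\theta_K$ and $\theta'_K$ are within total variation distance $1/10$. Couple the two runs, conditionally on the datasets, so that $\theta_K=\theta'_K$ with probability at least $9/10$.

In each run, the error exceeds $20\alpha$ with probability at most $1/20$, and $\operatorname{AC}$ exceeds $20\Delta$ with probability at most $1/20$. The total failure probability is at most $7/20$. The triangle inequality finishes the proof. ∎

**Lemma B.2 (The Graph).** *For every $N\ge1$ there is a 100-regular graph $\Gamma$ of girth greater than $2N$, whose vertex set $V$ consists of subsets of a set $E$ of size $2^{O(N)}$, together with a coloring of $E$ by $N$ colors. Writing*
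$$V_i(u)=\{v\in V:u\triangle v\text{ has no element of color }i\},$$
*the following hold.*

1. *In every subtree with at most $2N$ vertices, the distance between $u$ and $v$ is $|u\triangle v|$.*
2. *If $u$ and $v$ are adjacent, then $V_i(u)=V_i(v)$ for all but one color $i$.*
3. *If $J$ is a set of at most $10^{-6}N$ colors, then $\bigcap_{i\notin J}V_i(u)$ lies in a subtree that contains $u$ and has at most $N$ vertices.*

*Proof.* Take a 100-regular graph $B$ with girth greater than $2N$ and $2^{O(N)}$ vertices (Erdős and Sachs, 1963). Let $E$ be its edge set, and color the edges independently and uniformly.

A fixed subtree with $N$ edges uses at most $10^{-6}N$ colors with probability at most $2^N10^{-6N}$. Each vertex lies in at most $100^{2N}$ such subtrees, since each is traced by a walk of length $2N$ from that vertex. Thus each subtree meets at most $(N+1)100^{2N}$ of them, counting itself. Since $e(N+1)(0.02)^N<1$, the Lovász local lemma gives a coloring in which none of these events occurs. For every $J$ as in (3), the edges with colors in $J$ then form a forest $F_J$ whose components have at most $N$ vertices.

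Fix a vertex $b_0$ of $B$. Let $V$ consist of the edge sets $u$ whose set of odd-degree vertices is $\{b_0\}\triangle\{b(u)\}$ for some vertex $b(u)$. Join $u$ to $u\triangle\{e\}$ for each edge $e$ at $b(u)$. The map $u\mapsto b(u)$ is a local isomorphism from $\Gamma$ to $B$.

A nonbacktracking walk of length at most $2N$ in $\Gamma$ projects to a path in $B$. This gives the girth bound and (1). Property (2) holds because adjacent sets differ in one element.

For (3), take $v$ in the intersection. Then $u\triangle v\subseteq F_J$, and its odd-degree vertices are $\{b(u)\}\triangle\{b(v)\}$. In a forest, such an edge set must be the path from $b(u)$ to $b(v)$. Hence $v$ lies in the lift through $u$ of the component of $b(u)$ in $F_J$. ∎

Fix $s\in(0,1]$ and put $r=\sqrt{1-s^2}$, with the convention $0^0=1$. Choose two unit vectors in $\mathbb R^2$ with inner product $r$. Let $\phi(u)$ be the tensor product over $e\in E$ of the first vector if $e\in u$ and the second otherwise. The vectors $\phi(u)$ are linearly independent, and
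$$\langle\phi(u),\phi(v)\rangle=r^{|u\triangle v|}.$$
We identify their span with $\mathbb R^{|V|}$.

**Lemma B.3 (Rigidity).** *For each $u\in V$, let $\mu_u:V\to\mathbb R$ be random and always supported on a subtree $T_u\ni u$ with at most $N$ vertices. Put*
$$h_u=\sum_q\mu_u(q)\phi(q),\qquad\bar\mu_u=\sum_q\mu_u(q).$$
*Let $M=N$. When $s=1$, $M$ may instead be any uniform bound on the support sizes.*

*Draw a uniformly random oriented edge $uv$, and then draw $(\mu_u,\mu_v)$ from any coupling of their laws. Suppose $\min_\pm\|h_u\pm h_v\|\le\tau$ on an event of probability at least $1/2$. Then at some outcome in that event,*
$$\|h_u\|\le\frac{5\tau}s,\qquad|\bar\mu_u|\le\tau\Big(\frac3s+2s\sqrt M\Big).$$

*Proof.* **Step 1: coordinates.** Root a subtree with at most $2N$ vertices at $u$. For $p\ne u$ with parent $p^-$, set
$$\zeta_p=\frac{\phi(p)-r\phi(p^-)}s .$$
By Lemma B.2(1), $\zeta_p$ is a unit vector orthogonal to $\phi(q)$ for every $q$ in the tree other than $p$ and its descendants. Hence $\phi(u)$ and the $\zeta_p$ are orthonormal.

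Root $T_u$ at $u$, and write $q\succeq p$ if $q$ is $p$ or a descendant of $p$. Define
$$b_u=\sum_qr^{\operatorname{dist}(u,q)}\mu_u(q),\qquad a_u(p)=\sum_{q\succeq p}r^{\operatorname{dist}(p,q)}\mu_u(q)\quad(p\in T_u\setminus\{u\}).$$
Set $a_u(p)=0$ elsewhere. The vector $a_u$ has at most $M$ nonzero entries. Expanding each $\phi(q)$ along its path from $u$, and using $1=r^j+(1-r)(1+\dots+r^{j-1})$, gives
$$h_u=b_u\phi(u)+s\sum_pa_u(p)\zeta_p,\qquad\bar\mu_u=b_u+(1-r)\sum_pa_u(p).\tag{3}$$

**Step 2: adjacent coefficient vectors overlap little.** Let $\hat a_u(p)=|a_u(p)|/\|a_u\|$, with $\hat a_u=0$ if $a_u=0$. Define
$$O=\langle\hat a_u,\hat a_v\rangle+\hat a_u(v)^2+\hat a_v(u)^2 .$$
For fixed $p$, let $H_p(u)=(\mathbb E\,\hat a_u(p)^2)^{1/2}$. This function is supported within distance $N-1$ of $p$, and that ball induces a tree. Root this tree and apply $xy\le5x^2+y^2/20$ to each child and its parent. Since degrees are at most 100,
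$$\sum_{\text{edges }\{u,v\}}H_p(u)H_p(v)\le10\sum_uH_p(u)^2 .$$
There are $50|V|$ edges, and $\sum_pH_p(u)^2\le1$ for each $u$. By Cauchy–Schwarz, $\mathbb E\langle\hat a_u,\hat a_v\rangle\le1/5$ for any choice of couplings.

Averaging over the 100 neighbors shows that each remaining term of $O$ has expectation at most $1/100$. Thus $\Pr(O>1/2)\le0.44$. Fix an outcome in the given event with $O\le1/2$.

**Step 3: all coefficients are small.** The union of $T_u$, $T_v$ and the edge $uv$ is a tree with at most $2N$ vertices. Each $p\notin\{u,v\}$ has the same parent, and so the same $\zeta_p$, whether the root is $u$ or $v$. Bessel's inequality gives
$$\tau^2\ge s^2\sum_{p\notin\{u,v\}}\big(|a_u(p)|-|a_v(p)|\big)^2\ge s^2(1-O)\big(\|a_u\|^2+\|a_v\|^2\big).$$
The second inequality follows by expanding the squares and using $2\|a_u\|\|a_v\|\le\|a_u\|^2+\|a_v\|^2$. Consequently $\|a_u\|+\|a_v\|\le2\tau/s$.

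By (3), $\min_\pm\|b_u\phi(u)\pm b_v\phi(v)\|\le3\tau$. The distance from $\phi(u)$ to the line through $\phi(v)$ is $s$, so $|b_u|\le3\tau/s$. Both conclusions now follow from (3), using $1-r\le s^2$ and $\|a_u\|_1\le\sqrt M\|a_u\|$. ∎

### B.2 Proof of Theorem 4.2

Take $\alpha_0=10^{-9}$, $N=\lceil2\cdot10^9\alpha/\eta\rceil$ and $d_0=|V|+1$. Then $N\eta/20\le1/2$. Fix $s\in(0,1]$ and $\tau_0\in(0,1/2)$. Define the targets
$$\theta_v=(1,R\phi(v))\in\mathbb R^d,$$
padding with zeros if necessary. For $Y\subseteq V$, let $W(Y)$ be the span of $\{\theta_v:v\in Y\}$. These are proper subspaces, and linear independence gives $W(Y)\cap W(Y')=W(Y\cap Y')$.

There is $\kappa>0$ such that any vector within $\kappa$ of every member of a nonempty family of these subspaces is within $\tau_0$ of their intersection. Indeed, the largest distance to a member is a norm on the quotient by the intersection, and there are only finitely many families.

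**Testing a Subspace.** The *test for $Y$* draws a uniform label $y$ and a uniform unit vector $\xi\in W(Y)^\perp$, and outputs
$$x=y(\xi+\gamma e_1)/2 .$$
Every target with $v\in Y$ has $y\langle\theta_v,x\rangle=\gamma/2>0$. Choose $\gamma\in(0,1)$ so small that, for every $Y$, each vector $\theta$ farther than $\kappa$ from $W(Y)$ errs on this test with probability at least $1/4$. This is possible because $\Pr(\langle\theta,\xi\rangle<-\gamma)$ tends to $1/2$ as $\gamma\to0$, uniformly over such $\theta$.

**The Distributions.** Define $P_u$ as the following mixture.

- For each color $i$, with probability $\eta/20$, run the test for $V_i(u)$.
- With probability $1/2$, run the test for a random $Y$ that omits each vertex independently with probability $\nu$.
- With the remaining probability, run the test for $V$.

The target $\theta_u$ has error at most $\nu/2$, so the learner is good on every $P_u$. By Lemma B.2(2), adjacent distributions are within total variation distance $\eta/20$.

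**Accurate Models Are Local.** Let $\theta$ be a unit vector with $\operatorname{err}_{P_u}(\theta)\le20\alpha$. It is farther than $\kappa$ from $W(V_i(u))$ for at most $1600\alpha/\eta\le10^{-6}N$ colors $i$.

Let $Z$ be the intersection of all $Y$ with $\operatorname{dist}(\theta,W(Y))\le\kappa$. Then $\theta$ is within $\tau_0$ of $W(Z)$. By Lemma B.2(3), $Z$ lies in a subtree through $u$ with at most $N$ vertices. Moreover, $\theta$ is farther than $\kappa$ from $W(Y)$ whenever $Y\not\supseteq Z$. The second component of $P_u$ therefore gives
$$\tfrac18\big(1-(1-\nu)^{|Z|}\big)\le20\alpha .$$
If $\nu>0$, this implies $|Z|\le320\alpha/\nu$.

Normalize the model deployed under $P_u$ to unit length. If its error is at most $20\alpha$, let $\mu_u$ list the coefficients of its projection onto $W(Z)$ in the basis of targets. That projection equals $(\bar\mu_u,Rh_u)$ and has norm at least $1/2$. Otherwise, set $\mu_u=0$.

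**Applying Rigidity.** Use the coupling of Lemma B.1 on each edge. Unit vectors satisfy $\min_\pm\|\theta\pm\theta'\|\le\sqrt2\sin\angle(\theta,\theta')$. So with probability at least $13/20$, both models have error at most $20\alpha$ and
$$\min_\pm\|h_u\pm h_v\|\le\tau/R,\qquad\text{where }\tau=57\Delta+2\tau_0 .$$
At some such outcome, Lemma B.3 yields
$$\frac12\le|\bar\mu_u|+R\|h_u\|\le\tau\Big(\frac8s+\frac{2s\sqrt M}R\Big).$$
The dimension does not depend on $s$ or $\tau_0$, so we may let $\tau_0\to0$ and choose $s$ freely.

- Taking $M=N$ and $s=\min\{1,(R^2/N)^{1/4}\}$ gives $57\Delta\ge s/20$.
- If $\nu>0$, taking $s=1$ and $M=320\alpha/\nu$ gives $57\Delta\ge(16+4\sqrt M/R)^{-1}$.

Together these prove the theorem. ∎

### B.3 Proof of Theorem 4.4

Keep $N$ as above and take $s=N^{-1/4}$. Let $\Pi$ be a $d'\times|V|$ matrix with independent centered Gaussian entries of variance $1/d'$, where $d'\ge32N$. On any fixed subspace of dimension at most $2N$,
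$$\|h\|/2\le\|\Pi h\|\le2\|h\|\quad\text{for all }h\tag{4}$$
holds except with probability $2e^{-d'/32}$ (Davidson and Szarek, 2001, Theorem II.13).

Call $u$ *faithful* if (4) holds on the span of $\phi(T)$ for every subtree $T\ni u$ with at most $2N$ vertices. There are at most $2N\cdot100^{4N}$ such trees. For $d'=CN$ we can therefore fix $\Pi$ so that at least 99% of the vertices are faithful.

Choose unit vectors $\omega_i(v)\in\mathbb R^2$ with $\omega_i(v)=\omega_i(u)$ exactly when $v\in V_i(u)$. For faithful $v$, put
$$w_v=\Big(\frac{\Pi\phi(v)}4,\ \frac{\omega_1(v)}{2\sqrt N},\dots,\frac{\omega_N(v)}{2\sqrt N}\Big).$$
These vectors lie in the unit ball of $\mathbb R^{d'+2N}$. Let $G$ be the linear class with weights in their convex hull.

For faithful $u$, define $P_u$ using a uniform label $y$. For each $i$, with probability $\eta/20$, output
$$x=\frac y2\Big(\gamma-\frac1{2\sqrt N},\ 0,\dots,\omega_i(u),\dots,0\Big),$$
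with $\omega_i(u)$ in the $i$-th two-dimensional block. With the remaining probability, output $x=ye_1$. The model $(1,w_u)$ makes no errors, and adjacent distributions are within total variation distance $\eta/20$.

Represent each deployed model as $\theta=(1,\sum_v\pi(v)w_v)$ for a fixed choice of probability vector $\pi$. On component $i$,
$$2y\langle\theta,x\rangle=\gamma-\frac1{2\sqrt N}\sum_v\pi(v)\big(1-\langle\omega_i(v),\omega_i(u)\rangle\big).$$
If the error is at most $20\alpha$, this is negative for at most $400\alpha/\eta\le10^{-6}N$ colors. For every other color, the mass of $\pi$ outside $V_i(u)$ is at most $\gamma$ times a constant depending only on the construction.

Fix $\tau_0\in(0,1/2)$. For sufficiently small $\gamma>0$, the vector $\pi$ therefore puts mass at least $1-\tau_0$ on the subtree from Lemma B.2(3). Let $\mu_u$ be its restriction to that subtree. Set $\mu_u=0$ if the error exceeds $20\alpha$ or $u$ is not faithful.

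With probability at least $0.98\cdot13/20>1/2$, a random edge has faithful endpoints and the conclusion of Lemma B.1 holds. By (2), the two weight vectors are then within $80\Delta$. Their first blocks are within $\tau_0/2$ of $\Pi h_u/4$ and $\Pi h_v/4$, respectively. By (4),
$$\|h_u-h_v\|\le\tau:=8(80\Delta+\tau_0).$$
Lemma B.3 gives $1/2\le\bar\mu_u\le5\tau N^{1/4}$ at some such outcome. Letting $\tau_0\to0$ proves the theorem. ∎

## C Proof of Theorem 4.7

Guruswami and Raghavendra (2009) prove that the following is NP-hard for all constants $\varepsilon,\delta>0$. Given linear equations with integer coefficients, distinguish systems in which a $1-\varepsilon$ fraction can be satisfied by integers from systems in which no real assignment satisfies more than a $\delta$ fraction.

Take $\varepsilon=\eta/20$ and $\delta=1/2$, and call systems of the first kind *positive*. A *witness* is a consistent subsystem containing at least a $1-\varepsilon$ fraction of the equations. A *certificate* is a consistent subsystem containing more than half. Certificates can be checked by Gaussian elimination.

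Consider systems with description length at most $\ell$, padded to $\ell$ variables. Cramer's rule gives an integer $\Lambda=2^{\operatorname{poly}(\ell)}$ with two properties:

- Every consistent subsystem has a solution of $\ell_1$-norm at most $\Lambda/2$.
- A subsystem that can be solved to within $1/\Lambda$ in each equation is consistent.

For the second property, an inconsistent subsystem has a combination with integer coefficients of size $2^{\operatorname{poly}(\ell)}$ that equates zero with a nonzero integer.

**Pairing Two Systems.** Let $I$ and $I'$ be positive. Use parameters $\theta=(1,a,\xi,\xi')\in\mathbb R^{2\ell+2}$. Translate an equation with coefficient vector $q$ and right side $\beta$ into
$$\Lambda\langle q,\xi\rangle-\beta a=0\quad\text{for }I,\qquad\Lambda\langle q,\xi'\rangle-\beta(\tfrac12-a)=0\quad\text{for }I'.$$
Each left side is $\langle\theta,\zeta\rangle$ for a rational vector $\zeta$.

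Draw a uniform label $y$ and one of three equally likely components. The first two choose a uniform equation of $I$ or $I'$, respectively, and output $x=y(\pm\zeta+e_1/(8\Lambda))$ with a uniform sign. The third outputs $x=y(1,\chi)$ for uniform $\chi\in\{-1,1\}^{2\ell+1}$. Scale all examples into the unit ball by a common factor $2^{-\operatorname{poly}(\ell)}$.

Obtain $P$ by setting $\zeta=0$ for the equations outside a fixed witness of $I'$. Obtain $P'$ by doing this for $I$ instead. Their total variation distance is at most $\eta/20$.

Both distributions are separable by $G_1$. For $P$, take $a=0$ and $\xi=0$, and let $\xi'$ be a small solution of the witness divided by $2\Lambda$. For $P'$, take $a=1/2$ and $\xi'=0$, and choose $\xi$ in the same way. In each case $\|(a,\xi,\xi')\|_1\le3/4$, so the third component is also classified correctly.

**Extracting a Certificate.** Suppose the learner in the theorem exists. By Lemma B.1, with probability at least $13/20$ its two deployed models have error at most $0.02$, and the sine of their angle is at most $0.04$.

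Write either model as $(\theta_1,w)$. Since $\mathbb E\langle w,\chi\rangle^4\le3\|w\|^4$, the Paley–Zygmund inequality and symmetry give
$$\Pr\big(\langle w,\chi\rangle\le-\|w\|/2\big)\ge3/32 .$$
If $\theta_1<\|w\|/2$, the error would be at least $1/32>0.02$. We can therefore rescale both models to have $\theta_1=1$ and $\|w\|\le2$. By (2), their second coordinates $a$ and $a'$ differ by at most $0.2$. Hence $a\ge1/8$ or $1/2-a'\ge1/8$.

Suppose $a\ge1/8$. An equation of $I$ with $|\langle\theta,\zeta\rangle|>1/(8\Lambda)$ causes an error for one of the two signs. Such equations make up at most a $0.12$ fraction of $I$. The vector $\Lambda\xi/a$ solves all the others to within $1/\Lambda$, so they form a certificate for $I$. If $1/2-a'\ge1/8$, the second model gives a certificate for $I'$ in the same way.

**The Tournament.** Sampling from $P$ needs a witness only for $I'$, and sampling from $P'$ needs one only for $I$. Say that one positive system *helps* another if its fixed witness, used in one of the two placements, yields a certificate for the other with probability at least $1/4$. Since $13/40>1/4$, among any two positive systems, possibly equal, one helps the other.

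It follows that every finite set of positive systems has a member that helps at least half of the set. Repeating this choice gives $O(\ell)$ systems that together help every positive system of length at most $\ell$. Store them and their witnesses as advice.

On a new input, try every stored system in both placements, run the learner, and accept only if the extracted subsystem is a certificate. This takes polynomial time. It accepts positive systems with constant probability and never accepts a system in which at most half the equations can be satisfied. Amplifying and fixing the random bits (Adleman, 1978) gives polynomial-size circuits for an NP-hard problem. Hence $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎
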